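# When Is Breaking Generator Symmetry Enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry is often broken by posting one lexicographical ordering constraint for each generator of the symmetry group. We ask for which groups of variable symmetries an irredundant generating set can eliminate all symmetry in this way. We answer this when the variables share a domain at least as large as every orbit. The groups are those of piecewise interchangeable rows, possibly with certain additional orbits of two or three variables. Under the same assumption, completeness of an irredundant generating set can be tested in polynomial time, and a complete one lets us prune all symmetric values in polynomial time. The test also covers irredundant strong generating sets whose base is the variable ordering. These can be complete only if the group acts on each orbit as an iterated wreath product of symmetric groups. The assumption on the domain is sharp. If an orbit may have one more variable than there are values, the classification fails and testing an irredundant generating set is coNP-complete.

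## 1 Introduction

The lex-leader method breaks symmetry by requiring an assignment to be lexicographically no larger than any of its images [Crawford et al., 1996]. As there are usually too many images, it is common to post constraints for generators alone [Aloul et al., 2002]. Sometimes nothing is lost. When the rows of a matrix are interchangeable, the swaps of neighbouring rows eliminate all symmetry [Flener et al., 2002; Shlyakhter, 2007; Devriendt et al., 2016]. Katsirelos, Narodytska and Walsh [2009] asked whether every group has an irredundant (strong) generating set that is complete in this sense. They showed that the rotations of four variables do not. They also proved that pruning all generator symmetric values is NP-hard for row and column symmetry.

This leaves a natural question: *which groups do have such a generating set?* Earlier work mostly gives constructions. There are small complete sets of constraints for all-different problems [Puget, 2005], for several families of groups and their products [Grayland et al., 2009], and for automorphism groups of trees [Anders et al., 2024]. Jefferson and Petrie [2011] construct effective incomplete sets. The closest classification we know is geometric. Verschae et al. [2023] show that reflection groups are the only finite orthogonal groups with a closed convex fundamental domain meeting every orbit exactly once. This does not answer our question, since lexicographical constraints also break ties on the boundary of such a domain. Even a swap of two rows of length two is not a reflection.

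We answer the question for variable symmetries when the common domain has at least as many values as any orbit has variables. Under this assumption, we prove the following.

- Completeness of an irredundant generating set reduces to checks on subgroups of order at most eight, and can be decided in polynomial time (Theorem 1).
- Row interchangeability is essentially the only symmetry that such a set can eliminate. We list the groups and the variable orderings exactly (Theorem 2).
- Irredundant strong generating sets, with the variable ordering as base, admit the same test. The groups that complete ones can induce on an orbit are exactly the iterated wreath products of symmetric groups (Theorem 3).
- If an irredundant generating set is complete, then pruning all symmetric values is polynomial (Theorem 4).

Finally, we show that one value fewer destroys the classification and makes the test for irredundant generating sets coNP-complete (Theorem 5).

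## 2 Background

**Symmetry breaking constraints.** The variables $X_1,\dots,X_n$ have domain $\{1,\dots,d\}$. We call their indices *points*. A group $G$ permutes the points, and acts on assignments by $(xg)_p=x_{g(p)}$. Products are compositions, so $(xg)h=x(gh)$. Assignments are compared lexicographically, and $\mathrm{Lex}(g)$ is the constraint $x\le xg$. A *leader* satisfies $\mathrm{Lex}(g)$ for all $g\in G$.

We say that $x$ *satisfies* $S\subseteq G$ if it satisfies $\mathrm{Lex}(s)$ for all $s\in S$. The set $S$ is *complete* for $G$ if only leaders satisfy it, that is, if it leaves one assignment in each symmetry class. Unless another group is named, we mean complete for $\langle S\rangle$. Completeness passes to any invariant subset of the points, as we can give all other points the same value.

The domain is *large* if $d$ is at least the size of every orbit of $G$. Only variables in the same orbit are ever compared, so values can be replaced by their ranks within each orbit. Completeness over a large domain is therefore the same as completeness over the rationals. We use rational values throughout Sections 3 and 4.

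**Generating sets.** Let $G_i$ be the subgroup fixing each of $1,\dots,i-1$, and let $\Delta_i$ be the orbit of $i$ under $G_i$. Then $|G|=\prod_i|\Delta_i|$. A set $S\subseteq G$ is a *strong* generating set if $S\cap G_i$ generates $G_i$ for all $i$. Other orderings of the points, called bases, give other notions of strong generating set. We use the variable ordering unless we say otherwise. A (strong) generating set is *irredundant* if no proper subset is a (strong) generating set. The Schreier–Sims algorithm computes the $G_i$ and their coset representatives in polynomial time [Seress, 2003].

**The forest of a group.** Write $i\prec j$ if $j\in\Delta_i\setminus\{i\}$. If $i<i'$ and $\Delta_i$ meets $\Delta_{i'}$, then $\Delta_{i'}\subseteq\Delta_i$. Hence $\prec$ is the ancestor relation of a forest. An *edge* is a pair (parent, child). This forest underlies the labelled branchings of Jerrum [1986] and the inequalities of Puget [2005].

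The *pivot* of $g\ne1$ is the pair $(p,g(p))$, where $p$ is the least point moved by $g$. Thus $p\prec g(p)$. The constraint $\mathrm{Lex}(g)$ holds if $x_p<x_{g(p)}$ and fails if $x_p>x_{g(p)}$.

## 3 Recognizing complete generating sets

Completeness forces many generators, whilst irredundancy permits few. The first property below is essentially contained in the work of Jerrum and Puget.

**Property 1.** *A subset of $G$ in which every edge occurs as a pivot is a strong generating set. If the domain is large, every set that is complete for $G$ is of this kind.*

**Proof:** For the first claim, use downward induction on $i$. The members lying in $G_i$ generate a group that contains $G_{i+1}$ and carries $i$ to each of its descendants. This group is $G_i$.

For the second, take an edge $(i,j)$. List the points with ancestors before descendants and with $j$ directly after $i$. Assign increasing values along the list, and then exchange the values of $i$ and $j$. The result violates $\mathrm{Lex}(g)$ exactly when $g$ has pivot $(i,j)$. □

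**Property 2.** *Suppose $i$ has $c$ children. An irredundant strong generating set has at most $c$ members in $G_i\setminus G_{i+1}$. If it has exactly $c$, then $c\le1$.*

**Proof:** Let $H=G_{i+1}$ and let $R$ be the set of these members. By irredundancy, no member of $R$ is generated by $H$ and the rest of $R$. In particular, they lie in different double cosets $HgH$. The double cosets in $G_i\setminus H$ correspond to the orbits of $H$ on $\Delta_i\setminus\{i\}$. The least point of such an orbit is a child of $i$, as any other parent would be a smaller point of the same orbit. So $|R|\le c$.

If $|R|=c$, then $R$ meets all these double cosets. Suppose $s,t\in R$ are distinct. Then $st\in H$, or $st\in HuH$ for some $u\in R$. In each case one member of $R$ is generated by $H$ and the others, a contradiction. □

This already settles the transitive case.

**Observation 1.** *Let $G$ be transitive and $d\ge n$. If $G$ has a complete irredundant generating set, or a complete irredundant strong generating set for any base, then $G=S_n$.*

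**Proof:** By Property 1, the set has at least $n-1$ members, and in either case it is an irredundant strong generating set for some base. The forest for that base is a tree with $n-1$ edges. Property 2 does not involve assignments, so it applies to this base. Equality must hold in it at every point. The tree is therefore a path, and $|G|=n!$. □

With several orbits, more can happen.

**Example 1.** The set $\{(1\,2)(3\,5)(4\,6),\ (3\,4),\ (5\,6)\}$ is an irredundant strong generating set. It posts $X_3\le X_4$, $X_5\le X_6$ and $[X_1,X_3,X_4]\le[X_2,X_5,X_6]$, which leave one assignment per class. Yet the group induced on $\{3,4,5,6\}$ is dihedral of order eight.

Suppose that no point has two children. We call the components of the forest with at least two points *chains*, and all other points *free*. Number the chains $B_1,\dots,B_r$ by their least points $b_1<\dots<b_r$. "Earlier" and "later" chains refer to this numbering. We have $B_k=\Delta_{b_k}$ and $|G|=\prod_k|B_k|!$, and every pivot lies within one chain.

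An element is *tidy* on a chain if it maps that chain increasingly onto a chain. It then cannot have its pivot there. So only the identity is tidy on every chain.

**Definition 1.** The *canonical swap* $t_e$ of an edge $e$ is an element of $G$ that exchanges the ends of $e$, fixes the rest of that chain, and is tidy on all other chains. If no point has two children and every edge has a canonical swap, these swaps form the *canonical set* $T$.

When $t_e$ exists, it is unique, is an involution, and has pivot $e$. In particular, $T$ is an irredundant strong generating set.

Assume that $T$ exists. The swaps of a chain $B$ generate a group $W_B\cong\mathrm{Sym}(B)$. We say that $B$ *moves* another chain $C$ if $W_B$ does not preserve $C$. Otherwise $W_B$ fixes $C$ pointwise. Since $G_{b_k}$ preserves $B_k$, a chain can move only later chains. If $e$ and $f$ lie in different chains $A$ and $B$, and $B$ does not move $A$, then

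$$t_e\,t_f\,t_e=t_{t_e(f)},\tag{1}$$

because the left side meets the definition of the right side.

A set $E$ of edges is *closed* if $t_e(f)\in E$ whenever $e,f\in E$ lie in different chains. We write $T_E$ for its swaps. Any two edges $e,f$ lie in a small closed set, their *closure*.

- If they lie in the same chain, it is $\{e,f\}$.
- Otherwise, let $e$ lie in $A$ and $f$ in a later chain $B$. The closure is $\{e,f,t_e(f)\}$. Indeed, put $B'=t_e(B)$, so that $W_{B'}=t_eW_Bt_e$. Neither $B$ nor $B'$ moves $A$. If one of them moved the other, conjugation would show that each moves the other, which is impossible.

In both cases the swaps of the closure generate a group of order at most eight.

Finally, let $\mathrm{last}(t)$ be the largest $p$ with $t(p)>p$. We say that $s$ *matches* an involution $t$ if they agree on $1,\dots,\mathrm{last}(t)$. If $x\neq xt$, their first difference lies in this range, so $xs$ and $xt$ compare with $x$ in the same way. In particular, $\mathrm{Lex}(s)$ implies $\mathrm{Lex}(t)$.

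**Theorem 1.** *Let the domain be large, and let $S$ be an irredundant generating set or an irredundant strong generating set of $G$. Then $S$ is complete iff*

1. *$G$ has a canonical set $T$;*
2. *$T_E$ is complete whenever $E$ is the closure of two edges; and*
3. *every member of $T$ is matched by a member of $S$.*

*Hence $G$ has a complete irredundant strong generating set iff conditions 1 and 2 hold, and $T$ is then such a set. All three conditions can be decided in polynomial time.*

**Proof:** Suppose first that $S$ is complete. By Property 1 and irredundancy, $S$ consists of one element $s_e$ with pivot $e$ for each edge $e$. It is thus an irredundant strong generating set, and by Property 2 no point has two children.

For an edge $e=(i,j)$, define an assignment $x^e$ as follows. Each chain point gets its rank in its chain, except that $j$ gets the rank of $i$. Free points get $n+1$. We shall modify $x^e$ whilst keeping it strictly increasing along every other edge. Such an assignment satisfies $S$ as soon as it satisfies $\mathrm{Lex}(s_e)$.

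**Property 3.** *Every edge has a canonical swap.*

Let $K_k$ be the subgroup fixing $B_1,\dots,B_k$ pointwise. Considering pivots gives $K_{k-1}\le G_{b_k}$ and $K_r=1$. So $K_{k-1}$ preserves $B_k$, and the formula for $|G|$ shows that it induces all of $\mathrm{Sym}(B_k)$.

We use downward induction on $k$. Assume the chains after $B_k$ have their canonical swaps. These generate $K_k$, so $K_k$ permutes the chains. The *pattern* of $g\in K_k$ on a chain is the relative order of the images of its points. If $g$ and $g'$ have the same patterns on all chains, then $g'g^{-1}$ is tidy everywhere, so $g=g'$.

Let $e=(i,j)$ be an edge of $B_k$. Choose $h\in K_{k-1}$ acting on $B_k$ as $(i\,j)$. Suppose $h$ is already tidy on $B_{k+1},\dots,B_{l-1}$, and put $b=b_l$ and $N=K_{l-1}$. It suffices to show that $h(B_l)$ is a chain. We can then multiply $h$ on the right by an element of $N$ to make it tidy on $B_l$ too, and continue.

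If $h\in G_b$, then $h(B_l)=B_l$. So assume otherwise. The pivot of $h$ must then be $e$, and $i<b$.

The group $N'=hNh^{-1}\le K_k$ fixes the chains $h(B_1),\dots,h(B_{l-1})$ pointwise. Call the other chains *unused*. Their sizes are those of $B_l,\dots,B_r$. Hence $|N'|$ equals the number of ways to choose patterns on the unused chains, and every choice occurs in $N'$. In particular, $N'$ contains the canonical swaps of all unused chains.

Now $h(B_l)$ is an orbit on which $N'$ induces the full symmetric group. If it contains a chain point, it is a union of chains permuted by $N'$, and so it is a single chain. It remains to exclude the case that all its points are free.

In that case, choose $v\in h(B_l)$ with $v\ne s_e(b)$. A free point $p<b$ is fixed by $N$. So $h(p)$ is fixed by $N'$, and lies neither in an unused chain nor in $h(B_l)$. It is not in $h(B_1),\dots,h(B_{l-1})$ either, so it is free.

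Let $Z$ consist of $v,h(v),h^2(v),\dots$, up to and including the first point that is at least $b$. There is such a point, as $h^{-1}(v)\in B_l$. Then $Z$ consists of free points and meets $h(B_l)$ only in $v$. Moreover, a free point $p<b$ lies in $Z$ iff $h(p)$ does.

Obtain $x$ from $x^e$ by assigning $0$ to $Z$. Then $xh$ agrees with $x$ on $B_1,\dots,B_{l-1}$ and at all points before $b$. Choose $g\in N$ with $hg(b)=v$. Then $x(hg)<x$, so $x$ is not a leader. However, consider $h^{-1}s_e\in G_{i+1}$.

- If it lies in $G_b$, then $xs_e$ agrees with $x$ before $b$. Also $s_e(b)\in h(B_l)\setminus\{v\}$, so $(xs_e)_b=n+1>x_b$.
- Otherwise, it has a pivot $(p,q)$ with $i<p<b$, lying in one of $B_1,\dots,B_{l-1}$. Then $xs_e$ agrees with $x$ before $p$, and $(xs_e)_p=x_{h(q)}=x_q>x_p$.

Either way $x$ satisfies $S$, a contradiction.

**Property 4.** *Each $s_e$ matches $t_e$.*

Otherwise, with $e=(i,j)$, the element $t_es_e$ has a pivot $(p,q)$ with $i<p\le\mathrm{last}(t_e)$. Note that $x^et_e=x^e$. Obtain $x$ from $x^e$ by adding $1/2$ at the point $\mathrm{last}(t_e)$. Then $xt_e<x$. But $xs_e$ agrees with $x$ before $p$, and

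$$(xs_e)_p=x_{t_e(q)}\ge x^e_q\ge x^e_p+1>x_p.$$

So a non-leader satisfies $S$, a contradiction.

**Property 5.** *$T$ is complete.*

First, $S\cap G_i$ is complete for $G_i$. To see this, give $1,\dots,i-1$ increasing values below all the others. This satisfies the rest of $S$ and changes no comparison made by $G_i$.

Now let $x$ satisfy $T$. We show by downward induction that $x$ is a leader for every $G_i$. Suppose it is a leader for $G_{i+1}$. If $i$ has no child, there is nothing to prove. Otherwise we need only check $\mathrm{Lex}(s_e)$ for the edge $e=(i,j)$. If $x<xt_e$, this follows from Property 4. If $x=xt_e$, then $xs_e=x(t_es_e)\ge x$, as $t_es_e\in G_{i+1}$.

**Property 6.** *If $T$ is complete, so is $T_E$ for every closed set $E$.*

Let $\rho_p$ count the edges outside $E$ on the path from the start of its chain to $p$, with $\rho_p=0$ for free points. As $E$ is closed, $T_E$ preserves $\rho$. Suppose $y$ satisfies $T_E$. For large $M$, the assignment $y+M\rho$ satisfies $T_E$ and is strictly increasing along all other edges. It is therefore a leader. Adding $M\rho$ changes no comparison made by $\langle T_E\rangle$, so $y$ is a leader for that group.

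This proves that the three conditions are necessary. For the converse we use Newman's lemma [1942], which states that a terminating, locally confluent rewriting relation is confluent.

**Property 7.** *Any set of involutions is complete if every two of its members lie in a complete subset.*

Rewrite $x$ to $xt$ whenever $t$ is a member and $xt<x$. This terminates. Suppose $x$ rewrites to both $xt$ and $xu$. Using a complete subset containing $t$ and $u$, both rewrite to the least image of $x$ under the group of that subset. The relation is therefore confluent. As the generators are involutions, any two symmetric assignments are linked by rewriting steps and their reverses. So each class has just one assignment that cannot be rewritten.

Conditions 1 and 2 thus make $T$ complete, and condition 3 then makes $S$ complete.

**The algorithm.** Compute the forest and check that no point has two children. To find $t_e$, take distinct values increasing along every edge, and exchange the values at the ends of $e$. If $t_e$ exists, it is the unique element taking this assignment to its leader. As the values are distinct, that element can be found greedily along $G_1\ge G_2\ge\cdots$ and then checked against Definition 1.

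For condition 2, we look for an assignment that satisfies at most three constraints and violates one of at most seven. Try every choice of the first point of difference, or of no difference, for these at most four comparisons. Each choice gives equalities and strict inequalities between variables. These are solvable iff contracting the equalities leaves no directed cycle. Condition 3 is checked directly. □

## 4 Classifying the groups

Let $W=\mathrm{Sym}(B_1)\times\dots\times\mathrm{Sym}(B_r)$, where the $B_k$ are disjoint ordered sets of size at least two. The *neighbour swaps* exchange two consecutive points of one $B_k$. They form an irredundant generating set of $W$. In an action of $W$, we distinguish three kinds of orbit.

- A *copy* is permuted like the points of one $B_k$.
- A *pairing orbit* has three points, permuted like the three ways of splitting some $B_k$ of size four into two pairs.
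- A *parity orbit* has two points, exchanged by the elements that are odd on the union of a fixed selection of the $B_k$.

Every orbit of size two is a parity orbit. If there are only copies, we have separate matrices, each with interchangeable rows. Let $I(O)$ be the set of factors that act nontrivially on an orbit $O$.

**Definition 2.** An action of $W$ is *nested* if every orbit with more than one point is of one of these kinds, and any two sets $I(O)$ are disjoint or one contains the other. A group $G$ is a *row group* if it acts faithfully as $W$ on a union of orbits $B_1,\dots,B_r$, and its action on all the points is nested.

In a nested action, a neighbour swap acts on each orbit trivially or as one transposition. Its *route* lists the orbits on which it acts nontrivially, in order of the least point moved. Its constraint compares one pair of variables in each of these orbits in turn.

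**Definition 3.** An ordering of the points is *compatible* with a nested action if

- (C1) each of these transpositions exchanges consecutive points of its orbit;
- (C2) orbit sizes never increase along a route; and
- (C3) two routes that share an orbit coincide from that orbit on.

**Example 2.** Let $S_4$ act on $\{1,2,3,4\}$, a pairing orbit $\{5,6,7\}$ and a parity orbit $\{8,9\}$ through
$$(1\,2)(6\,7)(8\,9),\qquad(2\,3)(5\,6)(8\,9),\qquad(3\,4)(6\,7)(8\,9).$$
The ordering is compatible. The next theorem shows that these generators are complete. It also shows that, for $d\ge4$, no irredundant generating set is complete if $X_8$ and $X_9$ are moved to the front.

**Theorem 2.** *Let the domain be large. Then $G$ has a complete irredundant generating set iff, for some choice of $B_1,\dots,B_r$, it is a row group and the variable ordering is compatible. For a given ordering, this can be decided in polynomial time. Every row group has a compatible ordering.*

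**Proof:** We begin with a fact about arbitrary actions of $W$.

**Property 8.** *Let $W$ act on a finite ordered set, and suppose that every set of neighbour swaps is complete there. Then the action is nested and the ordering is compatible.*

Let $O$ be an orbit of size $m\ge3$. Choose a minimal set of neighbour swaps generating the group induced on $O$. By Observation 1, that group is $\mathrm{Sym}(O)$. By Property 1, each consecutive pair of $O$ is the pivot of some induced swap. The swap for the last pair must induce a transposition.

The factor $\mathrm{Sym}(B)$ containing this swap induces a normal subgroup containing a transposition, and so induces $\mathrm{Sym}(O)$. The other factors commute with it, so they act trivially. There are two possibilities for the kernel of $\mathrm{Sym}(B)\to\mathrm{Sym}(O)$. If it is trivial, we have an isomorphism preserving transpositions, and $O$ is a copy. Otherwise $|B|=4$, the kernel is the Klein group, and $O$ is a pairing orbit. In both cases the swaps induce just $m-1$ different transpositions. These must be the consecutive ones, which gives (C1).

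Next, all swaps of one factor have the same route. They are conjugate, so they act on the same orbits. It is enough to consider swaps $t,u$ with $tu$ of order three. Suppose $t$ visits $O$ before $O'$, whilst $u$ visits $O'$ before $O$. These orbits cannot both have size two. On each of them $tu$ is a 3-cycle, or the identity if the orbit has size two.

Choose $y$ on $O$ so that the pair compared by $t$ is strictly increasing in both $y$ and $y(tu)$. This is possible, as it prescribes the direction of at most two sides of a triangle. Do the same for $u$ on $O'$, and make $y$ constant elsewhere. Then $y$ and $y(tu)$ are distinct and both satisfy $\{t,u\}$, a contradiction.

Now suppose that swaps $t,u$ induce the same transposition on $O$. Let $O'$ follow $O$ on the route of $t$, and suppose it does not precede $O$ on the route of $u$. We claim that $t$ and $u$ agree on $O'$. If not, make the common pair in $O$ strictly increasing, choose values on $O'$ that $tu$ makes lexicographically smaller, and use a constant elsewhere. This satisfies $\{t,u\}$ but violates $\mathrm{Lex}(tu)$.

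If the size increased from $O$ to $O'$ along a route, $O$ would be a parity or pairing orbit. Two swaps of the factor would then agree on $O$ and differ on $O'$, contrary to the claim. This gives (C2). Routes of different factors share only orbits of size two, and visit those in the same order. So the claim also gives (C3). Finally, if $I(O)$ meets $I(O')$, the two orbits lie on a common route. By (C3), the set of the later orbit contains that of the earlier one. This proves Property 8.

**Necessity.** Let $S=\{s_e\}$ be a complete irredundant generating set. By Theorem 1, $G$ has a complete canonical set $T$, and so permutes the chains. We show that every chain is an orbit.

If not, let $B$ be the first chain that is not, and let $f=(b,c)$ be its first edge. As $s_f\in G_b$ preserves $B$, some other $s\in S$ maps $B$ to a different chain $B'$, which must be later. Choose $w\in W_{B'}$ taking $s(b)$ to $s(c)$. Then $w\in G_{b+1}\le\langle S\setminus\{s_f\}\rangle$. The element $s^{-1}ws$ fixes the chains before $B$ pointwise and takes $b$ to $c$, so it has pivot $f$. By Property 1, $s_f$ is redundant, a contradiction.

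So $G$ acts faithfully on the union of the chains as $\prod_k\mathrm{Sym}(B_k)$, with $T$ as its neighbour swaps. Every set of edges is closed, and Properties 6 and 8 apply.

**Sufficiency.** By Property 7, it is enough to show that any two neighbour swaps $t,u$ form a complete set. Write $t=t'c$ and $u=u'c$, where $c$ is the product of their common transpositions. By (C2) and (C3), these come last on both routes. So $\mathrm{Lex}(t)$ and $\mathrm{Lex}(u)$ imply $\mathrm{Lex}(t')$ and $\mathrm{Lex}(u')$.

If $t$ and $u$ commute, then $t'$ and $u'$ move disjoint sets of points. Their constraints imply that of $t'u'=tu$, the only other nontrivial element of $\langle t,u\rangle$.

Otherwise $t'$ and $u'$ swap neighbouring rows of a matrix with three rows, which has one column for each orbit of size at least three on their common route. By (C1), the points of each column are in increasing or decreasing order. Reverse the order on values in the decreasing columns. Then $\mathrm{Lex}(t')$ and $\mathrm{Lex}(u')$ say that the rows are sorted.

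Suppose $x$ and $xg$ both satisfy $\{t,u\}$, with $g\in\langle t,u\rangle$. They then agree on the matrix. If its rows are distinct, $g=1$. If not, both assignments satisfy $\mathrm{Lex}(c)$. As $g$ acts outside the matrix as $1$ or $c$, we again have $x=xg$.

**Deciding and ordering.** A complete irredundant generating set exists iff conditions 1 and 2 of Theorem 1 hold and every chain is an orbit, since $T$ is then irredundant. This can be checked in polynomial time.

To order a row group, list its orbits by decreasing size, and those of size two by increasing $|I(O)|$. Order each copy like its $B_k$, and each pairing orbit as $12|34,\ 13|24,\ 14|23$. This gives (C1) and (C2), and nestedness gives (C3). □

Example 1 shows that strong generating sets reach further. We can say exactly how much further on each orbit.

**Theorem 3.** *Let the domain be large. If $G$ has a complete irredundant strong generating set, then it acts on each orbit as an iterated wreath product of symmetric groups, in the imprimitive action. Every such wreath product occurs.*

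**Proof:** Call a transitive action of $G$ on an ordered set $\Omega$ *good* if $T_E$ is complete on $\Omega$ for every closed $E$. Orbits are good by Property 6. The action on a system of blocks of a good action is also good: order the blocks by their least points and use assignments that are constant on blocks.

We show that a good action with $|\Omega|\ge2$ contains a transposition. This suffices. The points linked by transpositions then form blocks of some size $m\ge2$, and the induced group contains the full symmetric group of each block. It is therefore the wreath product of $S_m$ with the action on the blocks, and we use induction on $|\Omega|$.

Call a chain $B$ *live* if $W_B$ acts nontrivially on $\Omega$, and *final* if it is live and moves no live chain. The last live chain is final. Let $e$ be an edge of a live chain $A$, let $B$ be final, and put $B'=t_e(B)$. We have $t_eW_Bt_e=W_{B'}$, trivially if $A=B$ and by (1) otherwise. So $B'$ is live.

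It is also final. For suppose $B'\ne B$ and $B'$ moves a live chain $C$. Then $A,B',C$ occur in this order, so (1) shows that $t_e(C)$ is live. But $B$ moves $t_e(C)$, a contradiction.

The groups $W_B$ of the final chains generate their direct product $L$. By the above, $L$ induces a nontrivial normal subgroup on $\Omega$, and the swaps of live chains permute its factors by conjugation. Every set of edges of final chains is closed, so Property 8 applies to $L$ on $\Omega$. By transitivity, the sets $I(P)$ of the $L$-orbits $P$ all have the same size. Any two are therefore equal or disjoint.

Let $P$ be the $L$-orbit of the first point of $\Omega$. Let $U$ be the union of the $L$-orbits $Q$ with $I(Q)=I(P)$, which is a block. If $U=P$, a factor in $I(P)$ acts on no other orbit. Its swaps then induce transpositions on $\Omega$, as required.

Otherwise take another $L$-orbit $Q\subseteq U$. Assign $0$ to $Q$, $1$ to the rest of $U$, and $2$ elsewhere. This is not a leader, so it violates some $\mathrm{Lex}(t_e)$. Then $t_e$ must preserve $U$ but not $Q$. In particular, the chain of $e$ is live but not final.

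Let $f$ be an edge of a factor in $I(Q)$, and put $f'=t_e(f)$. Then $f'$ also belongs to a factor in $I(Q)$, and $\{e,f,f'\}$ is closed. The swaps $t_f$ and $t_{f'}$ agree on $Q$ and on $t_e(Q)$: either $f=f'$, or two factors act on these orbits and they have size two. Let $t_f$ act on $Q$ as $(p\,q)$. By (1), the four points $p,q,t_e(p),t_e(q)$ form an orbit of $\langle t_e,t_f,t_{f'}\rangle$. The three swaps induce only two permutations on it, whereas Property 1 requires three. This contradicts goodness.

For the last claim, take a rooted tree in which vertices of equal depth have equally many children. Give each vertex a variable, in depth-first order, and let $G$ be the automorphism group. The chains are the sets of siblings, and the canonical swaps exchange neighbouring subtrees. Their constraints sort the subtrees below each vertex. By induction on height, this leaves one assignment per class, as in the classical canonical form for trees. With suitable numbers of children, $G$ acts on the leaves as any given iterated wreath product of symmetric groups. □

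For example, the rotations of $n\ge3$ variables contain no transposition. Nor do the row and column symmetries of a matrix with at least two rows and two columns. Over a large domain, no variable ordering and no additional orbits of variables can give these symmetries a complete irredundant (strong) generating set.

## 5 Pruning symmetric values

During search, each variable has a current domain contained in $\{1,\dots,d\}$. Enforcing *domain consistency* on a constraint removes the values that occur in none of its solutions within the current domains. This is NP-hard for the conjunction of the constraints of an irredundant generating set [Katsirelos et al., 2009]. Our classification shows that the complete sets avoid this difficulty when $d$ is large.

**Theorem 4.** *Let $d$ be at least the size of every orbit, and let $S$ be a complete irredundant generating set. Then, for arbitrary current domains, domain consistency on $\bigwedge_{s\in S}\mathrm{Lex}(s)$ can be enforced in time polynomial in $n$ and $d$.*

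**Proof:** It suffices to decide satisfiability, as we can then try each value of each variable. We may replace $S$ by the canonical set, since both admit exactly the leaders. By the proof of Theorem 2, this consists of the neighbour swaps of a row group in a compatible ordering.

Call the orbits of size at least three on a factor's route its *head*. Different heads are disjoint. For each head, we decide whether the comparisons on it can be satisfied, and whether this can be done with no swap tied throughout the head.

- If $|B_k|=2$, the head is empty and the swap is tied.
- If $|B_k|=4$, scan the head and record which subsets of the three swaps can still be tied. There are eight states, and at most $d^4$ assignments to each orbit.
- Otherwise the head consists of copies, each ordered like $B_k$ or in reverse. After reversing the order on values where needed, we must sort the rows of a matrix, weakly or strictly. As for the lexicographical chain constraint of Carlsson and Beldiceanu [2002], choose each row in turn as small as possible. The least admissible row is found by trying each first position of difference from the previous row.

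We fail if some head is unsatisfiable. Otherwise we avoid ties on every head where we can. All swaps of a factor make the same comparisons after the head, so it matters only whether any of them is tied.

By (C3), we can process the orbits of size two in an order consistent with all routes. If no swap arrives at such an orbit still tied, its values are unconstrained. If one does, make the pair strictly increasing if possible. Failing that, make it equal and pass the tie on. If neither is possible, fail. By induction, a tie reaches an orbit in this procedure only if one reaches it in every solution. So the procedure fails only if there is no solution. □

## 6 Shrinking the domain

The assumption on the domain in Theorems 1 and 2 cannot be weakened by even one value. The reason is that $d+1$ sorted variables always contain an equal pair of neighbours.

**Theorem 5.** *Fix $d\ge2$.*

1. *Every permutation group is induced, on a union of orbits, by a group that has a complete irredundant generating set and whose other orbits have size $d+1$.*
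2. *Deciding whether an irredundant generating set is complete is coNP-complete, even if all orbits have size at most $d+1$.*

**Proof:** We use two gadgets. The first makes any set irredundant.

**Gadget 1.** Given a set $U$ of permutations, place a new block of $d+1$ variables at the front of the ordering for each $u\in U$. Let $\sigma_{u,1},\dots,\sigma_{u,d}$ be the neighbour swaps of this block, and put
$$U^*=\{\sigma_{u,k}\,u: u\in U,\ 1\le k\le d\}.$$

**Property 9.** *$U^*$ is irredundant, and it is complete iff $U$ is.*

Only $\sigma_{u,k}u$ fails to preserve the set of the first $k$ points of its block, so $U^*$ is irredundant. Its constraints sort every block. Some swap in each block is then tied, which enforces $\mathrm{Lex}(u)$. So an assignment satisfies $U^*$ iff its blocks are sorted and its original variables satisfy $U$.

If $U$ is complete, such an assignment is a leader even for the direct product of $\langle U\rangle$ with the symmetric groups of the blocks. If $U$ is not complete, take two distinct symmetric assignments satisfying $U$, and extend both by the same constant on the blocks. They remain symmetric and satisfy $U^*$.

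Taking $U$ to be an entire group proves the first claim. For the second, membership in coNP follows by guessing an assignment and a group element that makes it smaller. For hardness, take a nonempty 3-CNF formula with distinct variables in each clause.

**Gadget 2.** Give each propositional variable $v$ a block of $d+1$ variables, with neighbour swaps $\tau_{v,1},\dots,\tau_{v,d}$. After these blocks place one more pair of variables, exchanged by $z$. Let $U$ contain

- every $\tau_{v,k}$;
- every $\tau_{v,k}z$ with $k\ge3$; and
- for each clause, the product of $z$, of $\tau_{v,1}$ for its positive literals $v$, and of $\tau_{v,2}$ for its negative literals $\neg v$.

**Property 10.** *$U$ is complete iff the formula is unsatisfiable.*

The group $\langle U\rangle$ permutes each block and the final pair independently. So a non-leader satisfies $U$ iff its blocks are sorted, its final pair is strictly decreasing, and every generator involving $z$ swaps some strictly increasing pair in a block.

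In such an assignment, all pairs with $k\ge3$ are strict. As there are only $d$ values, at most one of the first two pairs in each block is strict. Setting $v$ true iff its first pair is strict therefore satisfies every clause. Conversely, given a model of the formula, use the block $(1,2,2,3,\dots,d)$ for true and $(1,1,2,3,\dots,d)$ for false, truncated to three entries if $d=2$. With final pair $(2,1)$, this is a non-leader satisfying $U$.

Applying Gadget 1 to $U$ completes the reduction. □

The first claim, applied to the rotations of three variables, gives a group that has a complete irredundant generating set and orbits of size at most $d+1$, but is not a row group.

## 7 Conclusions

When the domain is at least as large as every orbit, an irredundant generating set can eliminate all variable symmetry only for row groups. We can recognize the complete sets, and prune all their symmetric values, in polynomial time. Irredundant strong generating sets extend the possible actions on an orbit just to those on the leaves of a tree. With one value fewer, testing an irredundant generating set becomes coNP-complete.

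We have not settled the complexity of pruning for complete irredundant strong generating sets, nor the case of intransitive groups with a base other than the variable ordering. Value symmetry needs a different classification. For instance, the rotation that sends each value to its cyclic predecessor forces $X_1=1$, and so is complete on its own.
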